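# HOW MANY LABELS IS DECOUPLING QUADRATIC GRAPH FEATURES WORTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Products of spectral graph coordinates can be fitted with common coefficients (Full) or split into projected and complementary blocks with separate coefficients (Decoupled). A recent two-label example shows that splitting can remove an error of about $1/64$ at fixed hyperparameters. How many labels would recover such a gain without splitting? We answer this in the worst case over weighted graphs, for squared-loss fits with a free intercept and uniformly sampled labels. The competitors are all *row learners*, which see the Laplacian spectrum and the eigenvector rows of the labeled vertices and the query. They include Full at every setting.

With $d$ coordinates, $m$ labels, fixed penalties and a fixed number $C$ of classes, there are two sharp laws. If Decoupled has mean score error at most $R/k$ at each budget $k\le m$, the minimax error of row learners is $(1+o(1))(1-1/C)\min\{1,d/m\}$, as $d,R\to\infty$ with $R=o(d)$. On roughly balanced binary tasks where Decoupled is only known to classify perfectly from two labels with probability at least $(63/64)^2$, it is $(1+o(1))\,d^2/(2m)$, as $d\to\infty$ with $\log m\ll d^2\ll m$. Both lower bounds use very large, dense, constructed graphs.

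## 1 INTRODUCTION

A quadratic feature has a part that linear features can express and a part that they cannot. Anonymous (2027) showed that tying the coefficients of these parts together can hide a useful direction. On their graph, Decoupled is perfect from two labels. Full errs on about $1/64$ of the vertices, and every reweighting of the linear features errs on at least $1/128$.

That theorem fixes the budget, geometry, graph correction and loss. In the accompanying experiments, model selection removes much of the difference between the models. This leaves a quantitative question: **how many labels does a freely retuned competitor need to catch up with Decoupled?**

We find that **the worst-case scale is $d$ labels when Decoupled's scores are accurate, and $d^2$ when only its two-label decisions are.** The competitor may be any supervised rule on the complete spectral embedding. There are three results.

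1. For every fixed choice of penalties, Decoupled can reach small error from a number of labels independent of $d$, while the best of $e^{\Omega(d)}$ prescribed competitors is still near chance with $d$ labels (Theorem 1).
2. This is the limit for accurate scores, including the leading constant. The matching competitor is Full with its linear penalty removed and a random guess at high-variance queries (Theorem 2 and Corollary 1).
3. Under the two-label guarantee of the original example, a competitor can be held at error about $1/130$ with $o(d^2)$ labels. The subsequent decay $d^2/(2m)$ is also sharp (Theorem 3).

## 2 RELATED WORK: ORTHOGONALIZATION, MISTAKE BOUNDS AND UNLABELED DATA

The four models and the masking phenomenon are due to Anonymous (2027). We study the label cost of masking and do not require Full and the projected model to agree. Orthogonalizing a kernel against a linear trend is established (Plumlee & Joseph, 2018). The hidden term in our first construction is a suppressor variable (Wilming et al., 2022).

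Bing & Wang (2026) show that adding an unpenalized linear component to kernel ridge regression costs a variance term of order $d/m$ in in-sample squared risk. This is the closest precedent for Theorem 2, which concerns held-out classification error relative to a different estimator. Related fast-rate bounds appear in Johnson & Zhang (2007), Liang & Recht (2021) and Oberman (2026). They involve the kernel diagonal, which diverges when the linear penalty is removed. We use the classical leave-one-out identity (Dubrule, 1983) and replace that dependence by a dimension count.

Darnstädt et al. (2013) and Golovnev et al. (2019) show that knowing the unlabeled distribution can save an unbounded factor in labels, up to the order of the VC dimension. Their informed learner is built from a cover for each distribution. Ours is one fixed ridge estimator, and we obtain exact leading constants.

We borrow three further ideas. Placing the difficulty on a small subpopulation comes from Ehrenfeucht et al. (1989). The one-inclusion bound is due to Haussler et al. (1994), and Li et al. (2001) proved its constant optimal over VC classes; Theorem 3 attains it within tasks that Decoupled solves from two labels. The Ramsey reduction to order information is used for thresholds by Alon et al. (2019).

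## 3 A COMMON CLASSIFIER AND ITS COMPETITORS

A *task* is a connected weighted graph on $N$ vertices with labels $y_i\in[C]$. Its Laplacian $L$ has orthonormal eigenpairs $(\lambda_j,u_j)$ in increasing order, with $u_1=\mathbf 1/\sqrt N$. We assume $\lambda_d<\lambda_{d+1}$. A *recipe* is a tuple $(t,\alpha_\ell,\alpha_q,\tau,\sigma)$ of positive numbers.

Let $\phi_i$ be the vector $(e^{-t\lambda_j/2}u_j(i))_{j\le d}$ normalized to unit length. The matrices $\Phi$ and $\Psi$ have rows $\phi_i$ and $\operatorname{vec}(\phi_i\phi_i^\top)$. Put $G=\Phi\Phi^\top$, $J=\Psi\Psi^\top$ and $H=\tau L+\sigma I$. Let $P$ project orthogonally onto $\operatorname{col}[\mathbf 1,\Phi]$, and let $Q=I-P$. The kernels of Base, Full, Parallel and Decoupled are

$$
\begin{aligned}
K^B&=H^{-1}+G/\alpha_\ell, & K^F&=K^B+J/\alpha_q,\\
K^P&=K^B+PJP/\alpha_q, & K^D&=K^P+QJQ/\alpha_q .
\end{aligned}\tag{1}
$$

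Given a labeled support $S$ with one-hot targets $Y$, the scores $U=V+\mathbf 1c^\top$ minimize $\|U_S-Y\|_F^2+\operatorname{tr}(V^\top K^{-1}V)$ over $V$ and $c$. Predictions use argmax with a fixed tie order. Anonymous (2027) center $Y$, which changes no free-intercept decision on their class-balanced supports.

**Errors.** Write $\operatorname{err}_S$ for the error fraction outside $S$, averaged over any internal randomness. Write $\operatorname{err}_m$ for its mean over $m<N$ vertices sampled uniformly without replacement. With $i$ uniform outside $S$, the *score error* is

$$\Delta_m=\mathbb E\,\|U_i-e_{y_i}\|_2 .$$

A mistake forces $\|U_i-e_{y_i}\|_2\ge1/\sqrt2$, so $\operatorname{err}_m\le\sqrt2\,\Delta_m$.

**Row learners.** A row learner is a measurable, possibly randomized rule that classifies a query $i$ from:

- the eigenvalues of $L$, with multiplicities;
- the labels on $S$;
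- the submatrix on $S\cup\{i\}$ of every spectral projector of $L$.

Equivalently, its spectral input is the eigenvalues and the rows at $S\cup\{i\}$ of a uniformly random orthonormal eigenbasis. It does not see vertex names.

The class contains Base and Full at every rank, diffusion time and penalty, with a random basis used inside a repeated eigenspace. It also contains every kernel $g(L)$, every supervised classifier on spectral coordinates under any loss, and cross-validation among these. Parallel and Decoupled use more information, since $P$ depends on all $N$ rows.

## 4 HOW LONG CAN THE DECOUPLING GAIN LAST?

**Theorem 1 (A dimension-free learning curve against a $d$-label barrier).** *Fix a recipe, $C\ge2$ and $\varepsilon\in(0,1/2)$. There are positive constants $R,c_0,d_0$, depending only on these, with the following property. For every $d\ge d_0$, every $m\ge1$ and every family $\mathfrak A$ of at most $e^{c_0d}$ row learners, there are arbitrarily large tasks on complete positive-weight graphs such that:*

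*(a) For every $1\le k\le m$, $\Delta_k(\mathrm{Decoupled})\le R/k$. With probability at least $1-R/k$, Decoupled with $k$ random labels misclassifies at most $2d$ unlabeled vertices.*

*(b) For every nonempty support of size at most $m$ and every $F\succeq0$ with $\operatorname{col}F\subseteq\operatorname{col}[\mathbf 1,\Phi]$, the kernel $H^{-1}+F$ has error at least $1-1/C-\varepsilon$. This includes Base and Parallel.*

*(c) For a uniformly random support $S$ of size $m$,*

$$\mathbb E_S\min_{\mathcal A\in\mathfrak A}\operatorname{err}_S(\mathcal A)\ \ge\ \Big(1-\frac1C-\varepsilon\Big)\min\Big\{1,\frac dm\Big\}.\tag{2}$$

The minimum in (2) is inside the expectation. It therefore covers an exponentially large grid search whose winner is selected on the evaluation labels. Part (b) shows that the complementary block is needed for the gain.

**The mechanism.** Each vertex carries a nuisance vector $x$ of dimension nearly $d$. A few quadratic features reveal $\Gamma x+\delta e_y$, up to centering and scale, where $\Gamma$ is an unknown matrix and $\delta$ is a small constant. Projection over the whole graph removes $\Gamma x$ without using labels. The class indicators then become eigenfunctions of the Decoupled kernel, with an eigenvalue independent of $d$.

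A row learner has to estimate $\Gamma$ from its sample. Until it has seen almost $d$ nuisance vectors, the unexplained part of $\Gamma x$ hides $\delta e_y$. For $m>d$, only a fraction of about $d/m$ of the vertices carry nuisance. Appendix A.4 gives the proof.

## 5 WHAT DOES RETUNING RECOVER?

### 5.1 Changing one penalty attains the barrier

Let $\beta\ge0$ be the least number such that $v^\top PJPv\le\beta\,v^\top Gv$ for all $v\perp\mathbf 1$. It is finite, because $v\perp\mathbf 1$ and $\Phi^\top v=0$ imply $Pv=0$. Set

$$\alpha_*=(\alpha_\ell^{-1}+2\beta\alpha_q^{-1})^{-1},\qquad \kappa=\sigma^{-1}+\alpha_q^{-1}.$$

Write $\mathrm{Full}_\alpha$ for Full with $\alpha_\ell$ replaced by $\alpha$. The *predictive variance* of a kernel $K$ at $i$ is

$$\min\{v^\top(I+K)v:\ \operatorname{supp}v\subseteq S\cup\{i\},\ v\perp\mathbf 1,\ v_i=1\}.\tag{3}$$

For $\eta\in(0,1)$, the *guarded* classifier outputs a uniformly random class whenever (3) exceeds $(1+\kappa)/\eta^2$.

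**Theorem 2 (Transfer from Decoupled to Full).** *For every task, recipe, $1\le m<N$, $\eta\in(0,1)$ and $0<\alpha\le\alpha_*$,*

$$\operatorname{err}_m(\mathrm{Full}_\alpha)\le\frac{d+1}{(1-\eta)(m+1)}+\frac{4(1+\kappa)^2}{\eta^4}\,\Delta_m(\mathrm{Decoupled}).\tag{4}$$

*For the guarded classifier, the first term is multiplied by $1-1/C$. That bound also holds for the guarded classifier formed from the limiting scores and variances as $\alpha\downarrow0$, which is a row learner.*

The proof in Appendix A.2 needs no conditioning assumption on $\Phi$. Among any $m+1$ vertices, at most $(d+1)/(1-\eta)$ have high variance when left out. The other mistakes are charged to Decoupled's score error.

**Corollary 1 (The law for accurate scores).** *Fix a recipe and $C\ge2$. Let $\mathcal T$ consist of the tasks with $N>m$ and $\Delta_k(\mathrm{Decoupled})\le R_d/k$ for all $1\le k\le m$. If $R_d\to\infty$ and $R_d/d\to0$, then as $d\to\infty$, uniformly in $m\ge1$,*

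$$\inf_{\text{row learners }\mathcal A}\ \sup_{\mathcal T}\ \operatorname{err}_m(\mathcal A)=(1+o(1))\Big(1-\frac1C\Big)\min\Big\{1,\frac dm\Big\}.$$

*Proof.* Theorem 1 gives the lower bound for each $\varepsilon$, since eventually $R_d\ge R$. For the upper bound, guess uniformly when $m\le d$. Otherwise use the guarded limit in Theorem 2, let $d\to\infty$, and then let $\eta\to0$. ∎

### 5.2 The dimension cost goes in one direction

**Proposition 1 (Transfer from Full to Decoupled).** *For every task, recipe, $1\le m<N$ and $a>0$,*

$$\operatorname{err}_m(\mathrm{Decoupled})\le(2+4\kappa+4\alpha_\ell^{-1})\,a+4a^{-2}\Delta_m(\mathrm{Full}).$$

Accurate Full scores thus give accurate Decoupled decisions at the same penalties, with no dependence on $d$. Theorem 1 rules out such a bound with the roles reversed.

## 6 WHAT IF ONLY THE DECISIONS ARE RIGHT?

The original example guarantees correct decisions, which may have small margins. Call a binary task *two-label solvable* if both of the following hold:

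- Each class contains at least $N/3$ vertices.
- Given one uniformly drawn vertex from each class, Decoupled classifies every other vertex correctly with probability at least $(63/64)^2$.

The tasks in Theorem 1 of Anonymous (2027) have this property.

**Theorem 3 (The law for two-label decisions).** *Fix a recipe and $d\ge4$.*

*(a) For every $m\ge1$, $\varepsilon>0$ and row learner $\mathcal A$, there is a two-label solvable task with*

$$\operatorname{err}_m(\mathcal A)\ge\frac{1}{65\,(2+\sqrt\ell+\ell)}-\varepsilon,\qquad \ell=\frac{m}{65\binom{d-2}{2}}.\tag{5}$$

*(b) Let $m\ge2$ and suppose $k=2\lceil3\log m\rceil\le m/25$. There is a row learner that satisfies, on every two-label solvable task with $N>m$,*

$$\operatorname{err}_m\le\frac{d(d+3)/2+k+1}{m-k+1}.\tag{6}$$

*Consequently, the minimax error of row learners on these tasks is $(1+o(1))\,d^2/(2m)$ when $d\to\infty$, $m/d^2\to\infty$ and $\log m=o(d^2)$.*

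**The mechanism.** Decoupling changes the features of the labeled vertices as well as those of the query. A rare group of vertices can set the regression coefficient of each of $\binom{d-2}{2}$ products on one linear coordinate. These coefficients enter the complementary features of the two labeled vertices, and so determine a quadratic decision boundary. We use each coefficient to place one threshold, which a row learner has to locate from its own labels. Appendix A.5 gives the proof.

The resulting margins are very small. Theorem 3 makes no claim about Decoupled at larger budgets.

## 7 DISCUSSION AND CONCLUSION

How far can the two-label masking example be pushed? When Decoupled's scores converge quickly, its advantage over row learners can remain almost total through $d$ labels, and then decays as $(1-1/C)d/m$. When only its two-label decisions are controlled, the worst-case advantage lasts for a number of labels comparable to the whole quadratic dictionary.

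Theorem 2 also suggests a control for future comparisons: include Full with a nearly unpenalized linear block. The sufficient value $\alpha_*$ is computable without labels.

The lower bounds are existence results, and their tasks depend on the budget and the competitors. The graphs are complete, with repeated eigenvalues and a relative gap of $1/N$ after $\lambda_d$. A few vertices carry most of the mass of the retained nonconstant eigenvectors. We prove no lower bound for sparse neighbor graphs or for other methods that use all rows. The constants in (4) are too large to predict accuracies at $d=64$.

## A PROOFS

### A.1 Residual matrices and leave-one-out errors

Restrict a kernel $K\succeq0$ to a set $S'$ of at least two labeled vertices. Let the columns of $O$ be an orthonormal basis of $\mathbf 1^\perp$ in $\mathbb R^{S'}$. The normal equations give the training residual $Y-U_{S'}=BY$, where $B=O(I+O^\top KO)^{-1}O^\top$. Equivalently,

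$$x^\top Bx=\max_{v\perp\mathbf 1}\{2x^\top v-v^\top(I+K)v\}.\tag{7}$$

Thus $0\preceq B\preceq I$, and $1/B_{jj}$ is the predictive variance at $j$ given $S'\setminus\{j\}$. Taking $v=e_j-e_l$ in (3) gives

$$1/B_{jj}\le2+2K_{jj}+2K_{ll}\qquad(l\ne j).\tag{8}$$

Let $r_j$ be $Y_j$ minus the score at $j$ fitted without $j$. Replacing $Y_j$ by that score keeps the same fit optimal and makes its residual at $j$ zero. Hence

$$(BY)_j=B_{jj}\,r_j.\tag{9}$$

For a uniformly random $S'$ of size $m+1$, the leave-one-out error fraction has mean $\operatorname{err}_m$, and the average of $\|r_j\|$ has mean $\Delta_m$.

**Lemma 1 (Comparison of kernels).** *Suppose $v^\top\tilde Kv\le2v^\top Kv$ for all $v\perp\mathbf 1$, and let $\tilde r_j$ be the leave-one-out residuals of $\tilde K$. For $a>0$, the kernel $K$ makes at most $4a^{-2}\sum_j\|\tilde r_j\|$ leave-one-out mistakes at vertices with $B_{jj}\ge a$.*

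*Proof.* Equation (7) gives $B\preceq2\tilde B$. By (9), each such mistake has $\|(BY)_j\|^2\ge a^2/2$. Finally,

$$\|BY\|_F^2\le\operatorname{tr}(Y^\top BY)\le2\operatorname{tr}(Y^\top\tilde BY)=2\sum_j\tilde B_{jj}\langle Y_j,\tilde r_j\rangle\le2\sum_j\|\tilde r_j\|.\qquad∎$$

### A.2 Proofs of the transfer bounds

**Theorem 2.** Let $K_\alpha$ be the kernel of $\mathrm{Full}_\alpha$. Since $Qv=v-Pv$, we have $v^\top QJQv\le2v^\top Jv+2v^\top PJPv$. For $v\perp\mathbf 1$, it follows that

$$v^\top K^Dv\le v^\top H^{-1}v+\Big(\frac1{\alpha_\ell}+\frac{3\beta}{\alpha_q}\Big)v^\top Gv+\frac2{\alpha_q}v^\top Jv\le2v^\top K_\alpha v.$$

Let $B$ be the residual matrix of $K_\alpha$ on $S'$, and put $a=\eta^2/(1+\kappa)$. Lemma 1 bounds the mistakes outside $Z=\{j:B_{jj}<a\}$ and yields the second term of (4).

It remains to bound $z=|Z|$. Take an orthonormal basis $v_1,\dots,v_n$ of the vectors supported on $Z$ and orthogonal to $\operatorname{col}[\mathbf 1,\Phi]$. Then $n\ge z-d-1$. The matrix $G$ vanishes on these vectors, and $H^{-1}+J/\alpha_q$ has diagonal at most $\kappa$. Therefore $\sum_sv_s^\top K_\alpha v_s\le\kappa z$. If $n>0$, equation (7) and Cauchy–Schwarz give

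$$az\ge\sum_sv_s^\top Bv_s\ge\sum_s\frac1{1+v_s^\top K_\alpha v_s}\ge\frac{n^2}{(1+\kappa)z}.$$

So $n\le\eta z$ in every case, and $z\le(d+1)/(1-\eta)$. Each vertex of $Z$ contributes at most one mistake, or $1-1/C$ expected mistakes under guarding. Averaging over $S'$ proves both bounds.

As $\alpha\downarrow0$, the matrix $B$ decreases to a limit. By (9), the leave-one-out score converges wherever the limiting $B_{jj}$ is at least $a$. The numbers $v_s^\top K_\alpha v_s$ do not depend on $\alpha$, so all the matrix inequalities above pass to the limit. The limiting rule uses only the labels and the entries of $H^{-1}$ and $G$ on $S\cup\{i\}$. It is therefore a row learner. ∎

**Proposition 1.** Writing $v=Pv+Qv$ gives $J\preceq2(PJP+QJQ)$, so $K^F\preceq2K^D$. Apply Lemma 1 with $K=K^D$ and $\tilde K=K^F$. Also $\operatorname{tr}K^D=\operatorname{tr}K^F\le N(\kappa+\alpha_\ell^{-1})$. By (8) with a random $l$ and Markov's inequality, $\Pr(B_{jj}<a)\le(2+4\kappa+4\alpha_\ell^{-1})a$. ∎

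### A.3 Realizing a population by a graph

A *population* is a finite set $\Omega$ of types, with uniform measure, and unit vectors $\xi(\omega)\in\mathbb R^{d-1}$ of mean zero. Rational masses are represented by repeating types. Put

$$b=\frac1{1+e^4},\qquad\phi=(\sqrt{1-b},\sqrt b\,\xi),\qquad\psi=\phi\phi^\top.$$

Let $\psi_\parallel$ be the entrywise $L^2(\Omega)$ projection of $\psi$ onto affine functions of $\xi$. Put $\psi_\perp=\psi-\psi_\parallel$ and

$$X=\big(\phi/\sqrt{\alpha_\ell},\ \psi_\parallel/\sqrt{\alpha_q},\ \psi_\perp/\sqrt{\alpha_q}\big).$$

Matrix-valued features carry the Frobenius inner product.

**Lemma 2 (Realization).** *For every $r\ge1$ there is a complete positive-weight graph with $r$ "bulk" vertices of each type and $2(d-1)$ "balancing" vertices such that:*

*(i) Its eigenvalues are $0$, then $\lambda=4/t$ with multiplicity $d-1$, then $\lambda(1+1/N)$. On the bulk, the projector for $\lambda$ has entries $\langle\xi,\xi'\rangle/N$, and the diffusion coordinates are $\phi(\omega)$. Permuting bulk vertices with equal $\xi$ preserves the graph.*

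*(ii) As $r\to\infty$, all entries of $K^D$ stay bounded. With $h=1/(\sigma+\tau\lambda)$, uniformly on the bulk,*

$$K^D_{ij}=\langle X(\omega_i),X(\omega_j)\rangle+h\,\mathbb 1\{i=j\}+o(1).$$

*Proof.* Let $\Sigma$ be the sum of $\xi\xi^\top$ over the bulk. Its trace is less than $N$. Assign to the balancing vertices the columns of $((NI-\Sigma)/2)^{1/2}$ and their negatives. The matrix $\Xi$ of all $N$ rows satisfies $\Xi^\top\mathbf 1=0$ and $\Xi^\top\Xi=NI$. So $\Pi=\Xi\Xi^\top/N$ is an orthogonal projector. Define

$$L=\lambda\Big(1+\frac1N\Big)\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big)-\frac\lambda N\Pi.$$

Then $L\mathbf 1=0$, and $-L_{ij}=(\lambda/N)(1+1/N+\Pi_{ij})>0$ for $i\ne j$. With the columns of $\Xi/\sqrt N$ as eigenvectors, $\phi_i$ is the normalization of $(1,e^{-2}\Xi_i)$. This proves (i).

Write $\psi_\parallel$ as a fixed affine function of $\phi$, and use that formula on the balancing vertices too. It is bounded there because $\|\phi_i\|=1$. Least-squares optimality of $P\Psi$, together with Pythagoras on the bulk, gives

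$$\sum_{\rm bulk}\|(P\Psi)_i-\psi_\parallel(\phi_i)\|^2+\sum_{\rm bal}\|(Q\Psi)_i\|^2\le\sum_{\rm bal}\|\Psi_i-\psi_\parallel(\phi_i)\|^2=O(1).$$

Every bulk summand is repeated $r$ times and is therefore $O(1/r)$. The balancing rows of $Q\Psi$ and $P\Psi$ stay bounded. Finally, (i) gives $H^{-1}_{ij}=h\,\mathbb 1\{i=j\}+O(1/N)$. ∎

For a fixed budget, scores are continuous functions of the kernel entries on $S\cup\{i\}$, and are bounded when those entries are. As $r\to\infty$, a random sample avoids the balancing vertices with probability tending to one, and its types become independent. Decoupled thus converges to ridge regression on $X/\sqrt{1+h}$, with unit penalty and a free intercept.

**Lemma 3 (Learning an eigenfunction).** *Let $X$ be any feature map with $\|X\|^2\le\kappa_0$. Suppose $f:\Omega\to[-1,1]$ has mean zero and*

$$\mathbb E_{\omega'}\big[\langle X(\omega),X(\omega')\rangle f(\omega')\big]=\mu f(\omega),\qquad\mu>0.$$

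*Let $\hat f$ be the unit-penalty, free-intercept ridge fit from $k$ independent samples, and put $A_0=(1+2\sqrt{\kappa_0})/\mu$. Then, for an independent query $\omega$,*

$$\mathbb E\max_\Omega|\hat f-f|^2\le\frac{4\kappa_0A_0^2}k,\qquad\mathbb E|\hat f(\omega)-f(\omega)|\le\frac{(2+4\kappa_0)A_0}{k+1}.$$

*Proof.* We have $f=\langle\theta,X\rangle$ with $\theta=\mathbb E[fX]/\mu$. Let $Z$ have rows $X_s-\bar X$, where bars denote sample means. Write $\theta=Z^\top f_S/(k\mu)+e$. Then

$$\mu e=\mathbb E[fX]-\frac1k\sum_sf_sX_s+\bar f\,\bar X,$$

so $(\mathbb E\|e\|^2)^{1/2}\le2\sqrt{\kappa_0}/(\mu\sqrt k)$.

The coefficient error is $\theta-\hat\theta=(I+Z^\top Z)^{-1}\theta$, and the training residual is $Z(\theta-\hat\theta)$. By the singular value decomposition of $Z$, each has norm at most $\|f_S\|/(k\mu)+\|e\|$. Each therefore has root mean square norm at most $A_0/\sqrt k$.

The first claim follows from $f-\hat f=\langle\theta-\hat\theta,X-\bar X\rangle$. For the second, use $k+1$ samples. Their average absolute training residual has mean at most $A_0/(k+1)$. By (8) and (9), leaving a sample out multiplies its residual by at most $2+4\kappa_0$. ∎

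### A.4 Proof of Theorem 1

**The population.** Decrease $\varepsilon$ so that it is rational. Put $\varepsilon_0=\varepsilon/10$ and $T=\sqrt{C/\varepsilon_0}$. Choose $0<\delta\le\varepsilon_0^{3/2}$ and an integer $\nu\ge3$ with

$$C^2\big(\sqrt{C\delta}+2/\nu\big)\le\varepsilon.\tag{10}$$

Set $D=d-1-2C$ and $c_0=\varepsilon_0^3/2$. Choose $d_0$ so that $d\ge d_0$ implies $D\ge8/\varepsilon_0^3$ and $D\ge(1-\varepsilon_0)d$. Put $p=\min\{1,(1-2\varepsilon_0)D/m\}$.

A type consists of the following independent variables:

- a uniform label $y\in[C]$;
- a uniform $x\in\{\pm D^{-1/2}\}^D$;
- a flag that is *active* with probability $p$;
- points $v_1,\dots,v_C$, each uniform on a regular $\nu$-gon in the unit circle.

Given $\Gamma\in\mathbb R^{C\times D}$, let $\tilde x=x$ if the type is active and $\|\Gamma x\|\le T$. Otherwise let $\tilde x=0$. Define

$$g=\Big(I-\frac{\mathbf 1\mathbf 1^\top}C\Big)\frac{\Gamma\tilde x+\delta e_y}{T+1},\qquad\rho_c=\sqrt{\frac{4-2\|\tilde x\|^2+g_c}{4C}},\qquad\xi=\big(\rho_1v_1,\dots,\rho_Cv_C,\tilde x/\sqrt2\big).\tag{11}$$

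Since $\|g\|\le1$ and $\sum_cg_c=0$, we have $\rho_c^2\ge1/(4C)$ and $\|\xi\|=1$. The law of $\tilde x$ is symmetric and $\mathbb Ev_c=0$, so $\mathbb E\xi=0$. Apply Lemma 2 and give the balancing vertices label 1.

We first prove (a) and (b) for each fixed $\Gamma$ and all large $r$.

**The projected features are bounded.** Let $f=\phi^\top M\phi$ with $\|M\|_F=1$, so $|f|\le1$. The affine functions of $\xi$ split into two orthogonal subspaces.

The first is spanned by $1$ and the $2C$ coordinates of the vectors $\rho_cv_c$. These functions are mutually orthogonal, and each coordinate has mean square at least $1/(8C)$. Since $\sum_c\rho_c^2\le1$, Cauchy–Schwarz bounds this projection of $f$ pointwise by $\sqrt{1+8C}$.

The second consists of the linear functions of $\tilde x$. By (11), $\mathbb E[f\mid\tilde x]$ is a polynomial of degree at most two. By symmetry, its projection is its odd part, which is bounded by 1.

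Thus $\|\psi_\parallel\|\le1+\sqrt{1+8C}\le4\sqrt C$ and $\|\psi_\perp\|\le5\sqrt C$. Hence

$$\|X\|^2\le\kappa_0:=1/\alpha_\ell+41C/\alpha_q.$$

**Part (a): the classes are eigenfunctions.** Put $\chi_c=\mathbb 1\{y=c\}-1/C$ and $\delta'=\delta/(T+1)$. The function $\chi_c$ is orthogonal to every affine function of $\xi$. So the only nonzero block of $\mathbb E[\chi_cX]$ is $M_c/\sqrt{\alpha_q}$, where

$$M_c=\mathbb E[\chi_c\psi_\perp]=\mathbb E[\chi_c\psi].$$

By independence, $M_c$ vanishes outside the $C$ diagonal blocks belonging to the circle points. Block $c'$ equals

$$\frac b2\,\mathbb E[\chi_c\rho_{c'}^2]\,I_2=\frac{b\delta'}{8C^2}\Big(\mathbb 1\{c=c'\}-\frac1C\Big)I_2.$$

Consequently $\langle\psi,M_c\rangle=b^2\delta'g_c/(32C^3)$. The function $g_c$ is $\delta'\chi_c$ plus a linear function of $\tilde x$. Removing its affine projection gives

$$\mathbb E_{\omega'}\big[\langle X(\omega),X(\omega')\rangle\chi_c(\omega')\big]=\frac{\langle\psi_\perp(\omega),M_c\rangle}{\alpha_q}=\frac{b^2\delta'^2}{32C^3\alpha_q}\,\chi_c(\omega).$$

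This eigenvalue, $\kappa_0$ and $h$ do not depend on $d$, $m$ or $\Gamma$. Apply Lemma 3 to $X/\sqrt{1+h}$ and each $\chi_c$; the intercept absorbs the shift by $1/C$. In the limit $r\to\infty$, this gives $\Delta_k\le C(2+4\kappa_0)A_0/k$.

By Markov's inequality, some limiting bulk score is off by at least $1/4$ with probability at most $64C\kappa_0A_0^2/k$. Otherwise, for large $r$, only balancing vertices can be misclassified. Taking $R$ strictly larger than both constants proves (a) for all $k\le m$ and all large $r$.

**Part (b): affine classifiers are near chance.** The matrix $H^{-1}$ is a combination of $I$, $\mathbf 1\mathbf 1^\top$ and $\Pi$. Under any admissible kernel $H^{-1}+F$, the scores of unlabeled bulk vertices are therefore affine in $\xi$.

Let $\xi^\circ$ and $\rho_c^\circ$ be given by (11) with $\delta=0$. Then $\xi^\circ$ is independent of $y$, and $|\rho_c-\rho_c^\circ|\le\delta\rho_c^\circ$. Condition on $\tilde x$. A difference of two affine class scores has the form

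$$f(\xi^\circ)=a_0+\sum_ca_c\cos(\theta_c-\vartheta_c),\qquad a_c\ge0\quad(c\ge1),$$

where $\theta_c$ is the angle of $v_c$. With $a_*=\max_{c\ge1}a_c$, we have $|f(\xi)-f(\xi^\circ)|\le C\delta a_*$.

If $a_*=0$, the two values coincide. Otherwise, condition on all angles except one attaining $a_*$. The signs in $\{-,0,+\}$ can differ only if its cosine lies in an interval of length $2C\delta$. For $u,u'\in[0,\pi]$,

$$|\cos u-\cos u'|\ge2(u-u')^2/\pi^2.$$

So the angle must lie in one of two arcs of length at most $\pi\sqrt{C\delta}$. This has probability at most $\sqrt{C\delta}+2/\nu$.

By (10) and a union bound over class pairs, the predictions at $\xi$ and $\xi^\circ$ differ with probability at most $\varepsilon/2$. Every affine classifier thus has population accuracy at most $1/C+\varepsilon/2$. The support and balancing vertices change this by $O((m+d)/N)$, which proves (b).

**Part (c): one learner.** Now give $\Gamma$ independent standard Gaussian entries. The vertex set does not depend on $\Gamma$, so we may draw $S$ independently of it.

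Call $S$ *admissible* if it has no balancing vertex and at most $(1-\varepsilon_0)D$ active vertices. The active count has mean at most $(1-2\varepsilon_0)D$ and variance at most $D$. By Chebyshev's inequality, $S$ is admissible with probability at least $1-\varepsilon_0-o(1)$ as $r\to\infty$.

Fix an admissible $S$ and condition on $\Gamma x_j$ for its active vertices. This fixes all the labeled rows. Let $E$ be the orthogonal complement of these $x_j$, of dimension $n\ge\varepsilon_0D$. The restriction of $\Gamma$ to $E$ is still standard Gaussian.

Write $x_\perp$ for the projection of $x$ onto $E$, and call $x$ *good* if $\|x_\perp\|^2\ge n/(2D)$. On the hypercube, $\|x_\perp\|^2$ has mean $n/D$ and variance at most $2n/D^2$. So at most a fraction $8/n\le\varepsilon_0$ of the vectors are not good.

Consider an active query with $\|\Gamma x\|\le T$. By Lemma 2(i), the learner's input is a fixed function of $x$, $v=(v_c)$ and $u=\Gamma x+\delta e_y$. Let $\pi(x,v,u)$ be its output distribution, extended measurably to all $u\in\mathbb R^C$. Define

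$$F_x(z)=\frac1C\sum_y\mathbb E_v\,\pi_y(x,v,z+\delta e_y)\in[0,1].$$

Its accuracy on the active types with this $x$ is $F_x(\Gamma x)$.

Conditionally, $\Gamma x$ is Gaussian with covariance $\|x_\perp\|^2I$. By Pinsker's inequality, shifting it by $\delta e_y$ changes its law by at most $\delta/(2\|x_\perp\|)$ in total variation. Since $\sum_y\pi_y=1$, every good $x$ satisfies

$$\mathbb EF_x(\Gamma x)\le\frac1C+\frac\delta{\sqrt{2\varepsilon_0}}\le\frac1C+\varepsilon_0.\tag{12}$$

**Part (c): selection in hindsight.** We use the geometric Brascamp–Lieb inequality in Gaussian form (Ball, 1989; Barthe, 1998). If orthogonal projections $P_j$ and weights $w_j>0$ satisfy $\sum_jw_jP_j=I$, and $Z$ is standard Gaussian, then for nonnegative measurable $f_j$,

$$\mathbb E\prod_jf_j(P_jZ)^{w_j}\le\prod_j\big(\mathbb Ef_j(P_jZ)\big)^{w_j}.$$

Apply it in $\mathbb R^C\otimes E$ to the subspaces $\mathbb R^C\otimes x_\perp$ with $x_\perp\ne0$, using weights $w_x=2^{-D}D\|x_\perp\|^2$. The hypothesis holds because $\mathbb E\,xx^\top=I/D$. Good vectors have $w_x\ge2^{-D}n/2$. For the others, take $f_x=1$. Put

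$$W_{\mathcal A}=2^{-D}\sum_{x\text{ good}}\big(F_x(\Gamma x)-\mathbb EF_x(\Gamma x)\big).$$

Brascamp–Lieb and Hoeffding's lemma give, for every real $s$,

$$\log\mathbb Ee^{sW_{\mathcal A}}\le\sum_{x\text{ good}}\frac{s^24^{-D}}{8w_x}\le\frac{s^2}{4n}.$$

Hence $\mathbb E\max_{\mathcal A}W_{\mathcal A}\le\sqrt{\log|\mathfrak A|/n}\le\varepsilon_0$.

After removing the conditioning on the $\Gamma x_j$, the expected fraction of $x$ with $\|\Gamma x\|>T$ is at most $C/T^2=\varepsilon_0$. Combine this with (12), the bound on $W_{\mathcal A}$, and the fraction of vectors that are not good. For every admissible $S$, the best accuracy in $\mathfrak A$ on active types has mean at most $1/C+4\varepsilon_0$.

Since $p\ge(1-3\varepsilon_0)\min\{1,d/m\}$,

$$\mathbb E_\Gamma\mathbb E_S\min_{\mathcal A}\operatorname{err}_S(\mathcal A)\ge p\Big(1-\frac1C-5\varepsilon_0\Big)-o(1)\ge\Big(1-\frac1C-8\varepsilon_0\Big)\min\Big\{1,\frac dm\Big\}-o(1).$$

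Parts (a) and (b) hold eventually for each $\Gamma$, so their failure probability over $\Gamma$ tends to zero. Errors are bounded by one and $8\varepsilon_0<\varepsilon$. For every large $r$, some $\Gamma$ therefore satisfies all three parts. ∎

### A.5 Proof of Theorem 3

**The population.** Name the classes $\pm$ and index the coordinates of $\xi$ by $0,\dots,d-2$. There are $q=\binom{d-2}2$ pairs $\pi=(a,a')$ with $1\le a<a'\le d-2$. For $|u|<1$ and signs $s,s'$, define the unit vector

$$\xi(\pi,u,s,s')=ss'u\,e_0+\sqrt{(1-u^2)/2}\,(se_a+s'e_{a'}).$$

Fix $p=1/65$, a small rational $p_0>0$ and a large even $n$. For each pair, take positive integers $k_{\pi,1}<\dots<k_{\pi,n}$. A small $\zeta>0$ and real numbers $z_\pi$ will be chosen below. The population has three groups, each uniform over its indices and signs.

| Group | Mass | Vector | Label |
|---|---|---|---|
| Ordinary | $1-p-p_0$ | $\pm e_0$ | $\pm$ |
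| Exceptional | $p$ | $\xi(\pi,\zeta k_{\pi,j},s,s')$ | $ss'$ if $j>n/2$, otherwise $-ss'$ |
| Carrier | $p_0$ | $\xi(\pi,\zeta z_\pi,s,s')$ | assigned below |

The size of $\Omega$ does not depend on $\zeta$, the $z_\pi$ or the $k_{\pi,j}$.

**Two labels place every threshold.** Averaging over signs shows that $\xi$ has mean zero and diagonal covariance. Its only possibly nonzero third moments are $\mathbb E[\xi_0\xi_a\xi_{a'}]$. The affine projections of the products are therefore as follows:

- Each square $\xi_j^2$ projects to a constant.
- For $a\ge1$, $\xi_0\xi_a$ projects into $\operatorname{span}\{\xi_j:j\ge1\}$.
- For $\pi=(a,a')$, $\xi_a\xi_{a'}$ projects to $\gamma_\pi\xi_0$.

Here, with $\bar k_\pi$ the mean of the $k_{\pi,j}$,

$$\gamma_\pi=\frac{\mathbb E[\xi_0\xi_a\xi_{a'}]}{\mathbb E\xi_0^2}=\zeta\,\frac{p\bar k_\pi+p_0z_\pi}{2q(1-p-p_0)}+O(\zeta^3).\tag{13}$$

With one label per class, the normal equations make the class margin a positive multiple of

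$$K_{i,+}-K_{i,-}-\tfrac12(K_{+,+}-K_{-,-}).$$

Suppose both labeled vertices are ordinary. Each coordinate of $X$ has equal or opposite values at $\pm e_0$, so the last term vanishes in the limit of Lemma 2. At $\pm e_0$, the projected and complementary parts of $\xi_a\xi_{a'}$ are $\pm\gamma_\pi$ and $\mp\gamma_\pi$. Both parts of $\xi_0\xi_a$ vanish there.

Put $A_1=b/\alpha_\ell+2b(1-b)/\alpha_q$ and $A_2=2b^2/\alpha_q$. The limiting margin is a positive multiple of

$$\Big(A_1+2A_2\sum_\pi\gamma_\pi^2\Big)\xi_0-A_2\sum_{\pi=(a,a')}\gamma_\pi\,\xi_a\xi_{a'}.\tag{14}$$

Let $\theta_\pi=(k_{\pi,n/2}+k_{\pi,n/2+1})/2$. By (13), we can choose $z_\pi$, independently of $\zeta$, so that $\gamma_\pi=2A_1\theta_\pi\zeta/A_2+O(\zeta^3)$. At an exceptional type, (14) then equals

$$ss'A_1\zeta\,(k_{\pi,j}-\theta_\pi)+O(\zeta^3).$$

This has the correct strict sign for small $\zeta$. At ordinary types, (14) always has the correct strict sign. Both statements persist for large $r$.

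Label each carrier and balancing vertex by Decoupled's prediction from an ordinary pair. By Lemma 2(i), that prediction is the same for every such pair. Every ordinary pair now gives perfect classification.

In each class, the ordinary share is at least $(1-p-p_0)/(1+p_0)-o(1)$. This exceeds $63/64$ for small $p_0$ and large $r$. Both classes then also exceed $N/3$, so the task is two-label solvable.

**Reducing the learner to order information.** Consider $m$ labeled vertices and a query, containing no carrier or balancing vertex and no repeated index $(\pi,j)$. We will take all the $k_{\pi,j}$ distinct. The *pattern* of such a sample records:

- the $m$ labels;
- which vertices are $+e_0$, $-e_0$ or exceptional;
- for each exceptional vertex, $(\pi,s,s')$ and the rank of its integer among those sampled.

Given $N$ and $\zeta$, the pattern and the set of sampled integers determine the learner's input.

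Fix $\varepsilon_1>0$. Color each $(m+1)$-subset of $[n_1]$ by a table with one entry per pattern. The entry is the learner's probability of answering $+$, rounded to a multiple of $\varepsilon_1$, when the smallest elements of the subset are substituted into the pattern. Where the learner is undefined, set it to zero. The number of possible colors depends only on $d,m,\varepsilon_1$.

By the finite Ramsey theorem, we can fix $n_1$ so that every such coloring has a monochromatic set of size $qn+m+1$. Next fix $\zeta$, and then $r$, to work for all the finitely many choices of integers in $[n_1]$. This fixes $N$ and hence the coloring.

Take a monochromatic set, discard its largest $m+1$ elements, and assign consecutive runs of $n$ elements to the pairs $\pi$. Any set of sampled integers can be padded with discarded elements. On the resulting task, the learner is thus within $\varepsilon_1$ of a rule that sees only the pattern, on every sample of the above kind.

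**Part (a): the error of a pattern rule.** Replace the sample by independent draws that are exceptional with probability $p$ and ordinary otherwise. Replace $j$ by a uniform position in $[0,1]$, with the label threshold at $1/2$. Coupling the two experiments changes the error by $O(mp_0+m^2/n)+o(1)$. Choose $p_0,n,\varepsilon_1,r$ so that this and the rounding error total at most $\varepsilon$.

Condition on the pattern of the labeled vertices, and on an exceptional query with given $(\pi,s,s')$. Let $n_-$ and $n_+$ count the labeled positions for $\pi$ below and above $1/2$.

- With probability $1/(2(n_-+1))$, the query lies below $1/2$ and above all the lower positions.
- With probability $1/(2(n_++1))$, it lies above $1/2$ and below all the upper positions.

These events give the same pattern and opposite labels. The conditional error is therefore at least

$$\frac1{2+2\max\{n_-,n_+\}}=\frac1{2+(n_-+n_+)+|n_+-n_-|}.$$

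We have $\mathbb E(n_-+n_+)=\mathbb E(n_+-n_-)^2=pm/q=\ell$. Jensen's inequality and multiplication by $p$ prove (5).

**Part (b).** Call a pair of vertices *successful* if it contains one vertex of each class and Decoupled classifies all the others correctly from it. There are at least $(63/64)^2\cdot2N^2/9\ge0.215N^2$ successful pairs. Deleting at most $k\le N/25$ vertices leaves at least $0.175N^2$ of them.

Split the first $k$ labeled vertices, $S_0$, into consecutive pairs. Each is successful with conditional probability at least $1/3$. Hence none is successful with probability at most $(2/3)^{k/2}\le1/m$.

Let $\mathcal V$ be the span of the columns of $\Phi$, $\Psi$ and $(H^{-1})_{:,S_0}$. Its dimension is at most $d(d+3)/2+k$. It contains $\mathbf 1$, because $\|\phi_i\|=1$, and therefore contains the columns of $P\Psi$ and $Q\Psi$. So it contains the Decoupled margin from every pair in $S_0$.

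If some pair is successful, the labels outside $S_0$ belong to the class $\{\mathbb 1\{f>0\}:f\in\mathcal V\}$, with the class that wins ties coded as 0. This class has VC dimension at most $\dim\mathcal V$. A row learner can compute its restriction to $S\cup\{i\}$, since $G$ determines the rows of $\Phi$ there up to an orthogonal map.

We now use the one-inclusion theorem (Haussler et al., 1994): for a class of VC dimension $V$ on a finite set, there is a predictor that makes at most $V$ leave-one-out mistakes on each member of the class. Apply it to the remaining $m-k$ labeled vertices and the query, listed in a uniformly random order. Given $S_0$, these points are exchangeable. The total error is at most

$$\frac{\dim\mathcal V}{m-k+1}+\frac1m,$$

which proves (6).

In the stated asymptotic range, $\ell\to\infty$ and $k=o(d^2)$. Letting $\varepsilon\downarrow0$ in (5), both bounds are $(1+o(1))\,d^2/(2m)$. ∎
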